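# Worst-Case Tower Growth in Local Feature Extraction with a Fixed Number of Feedback Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical version of Földiák's network for Principal Component Analysis (PCA) in the real-time form of Hornik and Kuan. Its $p$ output units go through $k$ feedback cycles per input pattern and keep their activity between patterns. Hornik and Kuan showed that every $k\ge2$ gives the associated ordinary differential equation (ODE) the same stable equilibria as exact settling, which is obtained for $k\ge p$.

We show that the worst-case transients are entirely different. Let the largest eigenvalue of the input covariance matrix be one. For $k\ge p$, the weights grow at most linearly in time. For fixed $k\ge2$ and $p>4k+2$, they can exceed a tower of $p$ exponentials within a time independent of $p$. This happens for every covariance matrix with distinct positive eigenvalues, starting from perfect forward weights and suitable lateral weights of size $O(p^2)$. The last principal component is then lost for a time of tower size.

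For a suitable leading spectrum independent of $p$, the same growth occurs from zero lateral and small random forward weights, with probability at least $\exp(-O(dp^7))$ in input dimension $d$. In this case the height of the tower is optimal up to an additive constant. The on-line algorithm inherits these transients when its learning rates are small enough.

## 1 Introduction

A linear network can extract the leading principal components of an input stream using only local learning rules. Its forward weights are trained by the hebbian rule of Oja (1982), and its lateral weights by an anti-hebbian rule which decorrelates the outputs. Such networks were proposed by Földiák (1989), Rubner & Tavan (1989) and Kung & Diamantaras (1990).

If the lateral connections feed the outputs back, the network needs time to settle after each pattern. With hierarchical connections, $p$ units settle exactly in $p$ cycles. Hornik & Kuan (1990) analyzed the algorithms which stop after $k$ cycles. They derived the associated ODE and proved that, for every $k\ge2$, its asymptotically stable equilibria are precisely the desired ones. On this basis they suggested the cheaper algorithms with $1<k<p$. They left open whether the weights stay bounded and what the domain of attraction is. They also reported simulations in which convergence was fast even from very large initial weights.

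Other work has added local results for several networks, and global results under exact settling. Leen (1991) studied bifurcations in hebbian/anti-hebbian networks. For the similarity matching network of Pehlevan, Hu & Chklovskii (2015), Lipshutz & Lipshutz (2026) proved convergence of the ODE from almost every initial point, assuming exact settling and equal synaptic time scales. Minden, Pehlevan & Chklovskii (2018) replaced settling in a related network by two steps and showed that stable equilibria remain stable. We know of no earlier lower bound on the global cost of such a replacement.

Here we determine this cost for the algorithms of Hornik and Kuan. If $k\ge2$ is fixed, then in the worst case each additional output unit exponentiates the size of the weights. Their local theorem therefore cannot be strengthened to a global bound on the weights that involves only a fixed number of exponentials in $p$. This holds even on a fixed time interval and from the standard initialization.

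Large transients in cascades of stable systems are known in control theory as peaking (Sussmann & Kokotović, 1991). It is also well known that specially written triangular polynomial ODEs generate towers; see e.g. Bournez, Graça & Pouly (2017). In our case the equations are given, and only the covariance matrix and the initial point can be chosen.

Section 2 describes the algorithms, and section 3 rewrites their ODE in terms of impulse responses. Section 4 states the results, and section 5 discusses their limits. The proofs are in the appendix.

## 2 Local PCA Algorithms with $k$ Feedback Cycles

The network has a $p\times d$ matrix $A$ of forward weights, where $p\le d$, and a $p\times p$ matrix $W=(\omega_{ij})$ of lateral weights. Their rows are $a_i'$ and $w_i'$, where $'$ denotes transpose. The matrix $W$ is *subdiagonal*, i.e. $\omega_{ij}=0$ for $j\ge i$. The operators diag and subdiag retain the diagonal and the subdiagonal part of a matrix. We write $|\cdot|$ for the euclidean (Frobenius) norm.

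One feedback cycle with input $x$ replaces the output $y$ by $Ax+Wy$. Performing $k$ cycles per pattern gives the algorithm

$$
\begin{aligned}
y_n&=P(W_{n-1})y_{n-1}+Q(W_{n-1})A_{n-1}x_n,\\
A_n&=A_{n-1}+\gamma_n\big(y_nx_n'-\operatorname{diag}(y_ny_n')A_{n-1}\big),\\
W_n&=W_{n-1}-\gamma_n\operatorname{subdiag}(y_ny_n'),
\end{aligned}\tag{1}
$$

where $y_0=0$, the $\gamma_n>0$ are the learning rates, and

$$P(W)=W^k,\qquad Q(W)=I+W+\dots+W^{k-1}.$$

For $k\ge p$ we have $P=O$ and $Q=(I-W)^{-1}$, so that settling is exact. The standard initialization is $W=O$ with $A$ random.

We assume the following.

**[A 1]** *The $x_n$ are independent, uniformly bounded and centered, with common covariance matrix $\Sigma$.*

**[A 2]** *The eigenvalues of $\Sigma$ are $1=\lambda_1>\dots>\lambda_d>0$.*

We write $u_i$ for the corresponding unit eigenvectors. The normalization $\lambda_1=1$ fixes the unit of time.

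## 3 The ODE and Its Signal Form

The ODE associated with (1) is (Hornik & Kuan, 1990, theorem 1)

$$
\dot A=QA\Sigma-\operatorname{diag}(R)A,\qquad \dot W=-\operatorname{subdiag}(R),\qquad R=\sum_{n\ge0}P^nQA\Sigma A'Q'P'^n .\tag{2}
$$

The sum is finite. For $k\ge2$, the asymptotically stable equilibria are $A=[\pm u_1,\dots,\pm u_p]'$, $W=O$.

By a *signal* we mean a polynomial $X=\sum_{n\ge1}X[n]z^n$ with coefficients in $\mathbb R^d$. Put

$$
\|X\|^2=\sum_{n\ge1}X[n]'\Sigma X[n],\qquad \langle X,Y\rangle=\sum_{n\ge1}X[kn]'\Sigma Y[kn].
$$

For scalar polynomials we use the same notation with $\Sigma=1$. Clearly $|\langle X,Y\rangle|\le\|X\|\|Y\|$, and multiplication by $z$ preserves $\|\cdot\|$.

Let $H=z+\dots+z^k$, $\zeta=-z$ and $L_{ij}=-\omega_{ij}$. The signal of unit $i$ is defined by

$$Y_i=Ha_i+\zeta\sum_{1\le l<i}L_{il}Y_l.\tag{3}$$

It records, cycle by cycle, the response of unit $i$ to a single pattern. The coefficient of $z^{k(n+1)}$ in $H(I-zW)^{-1}A$ is $P^nQA$. Hence $R_{ij}=\langle Y_i,Y_j\rangle$, and (2) becomes

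$$\dot a_i=\Sigma Y_i[k]-\rho_ia_i,\qquad \dot L_{il}=\langle Y_i,Y_l\rangle,\qquad \rho_i=\langle Y_i,Y_i\rangle.\tag{4}$$

In particular, no unit is affected by later units. We write $s_i=\|Y_i\|$.

Our examples rest on a signal whose sign alternates from one cycle to the next, with a single exception. For $k\ge2$ put

$$q=4k+2,\qquad Z=z^{k+2}(1-z^{2k})\sum_{n=0}^{2k-1}(-z)^n .\tag{5}$$

Then $Z=\varphi H$, where $\varphi$ is a polynomial of degree $q-1$ divisible by $z^{k+1}$. Moreover,

$$\|Z\|^2=4k,\qquad \langle\zeta^iZ,\zeta^jZ\rangle\ge1\quad\text{for } i,j\ge0,\ |i-j|\le2.\tag{6}$$

To see this, note that up to a common sign the nonzero numbers $(-1)^nZ[n]$ are $2k$ ones followed by $2k$ minus ones. Consider the products of two of them at a fixed distance of at most 2. Each residue class modulo $k$ contains at least three such products, and at most one of these is negative.

The mechanism can now be outlined. Suppose $Y_{i-1}$ dominates the earlier signals and resembles a delayed copy of $Z$. Then $Y_i\approx L_{i,i-1}\zeta Y_{i-1}$. By (4) and (6), the anti-hebbian rule *amplifies* $L_{i,i-1}$, at an exponential rate of order $s_{i-1}^2$. Unit $i$ thus becomes a much larger copy of $Z$ and has the same effect on unit $i+1$.

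## 4 Results

Let $\exp^{(n)}$ be the $n$-fold iterate of $\exp$, and let $\operatorname{tow}(n)=\exp^{(n)}(1)$. We start with upper bounds.

**Theorem 1.** *Under* [A 2], *all solutions of* (2) *exist for all $t\ge0$, and $|a_i(t)|^2\le|a_i(0)|^2+t/2$.*

*(a) For $i\le k$, and hence for all $i$ if $k\ge p$,*
$$|w_i(t)|^2\le|w_i(0)|^2+t\,|a_i(0)|^2/2+t^2/8 .$$

*(b) Let $k<p$ and $b\ge2$. If all rows of $A(0)$ and $W(0)$ have length at most $b$, then $|w_i(t)|\le\exp^{(p-k)}(8b^{12k})$ for all $i$ and all $t\le b$.*

The tower in (b) cannot be avoided. Our first example works for every covariance matrix, and its forward weights start at their desired values.

**Theorem 2.** *For every $k\ge2$ there is a constant $C$ with the following property. For every $p>4k+2$ there is a subdiagonal $W(0)$, with entries bounded by $Cp^2$, such that for every $\Sigma$ satisfying* [A 2] *the solution of* (2) *with $A(0)=[u_1,\dots,u_p]'$ has*

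$$\max_{t\le1}|\omega_{p,p-1}(t)|\ge\operatorname{tow}(p)$$

*and*

$$|a_p(t)'u_p|\le e^{-\operatorname{tow}(p)}\qquad\text{for } 1\le t\le\operatorname{tow}(p).$$

One might hope that starting from $W=O$ keeps the network away from such lateral weights. If the spectrum is unrestricted, it excludes no open set of them.

**Theorem 3.** *Fix $k$, $p$ and $r>0$. Consider the solutions of* (2) *with $W(0)=O$ and $|A(0)|<r$, for all input dimensions and all $\Sigma$ satisfying* [A 2]. *The matrices $W(t)$ which they attain are dense in the space of subdiagonal matrices.*

Theorem 3 gives no control over the spectrum or the time needed. In our main result, both are fixed before $p$ is chosen.

**Theorem 4.** *For every $k\ge2$ and $0<r\le1$ there are constants $C$, $T$, $d_0$ and numbers $1=\lambda_1>\dots>\lambda_{d_0}>0$ with the following properties. Let $p>4k+2$ and $d\ge\max(p,d_0)$. Let $\Sigma$ satisfy* [A 2] *and have these $d_0$ leading eigenvalues, and let $W(0)=O$.*

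*(a) If $A(0)$ is uniformly distributed on the ball $|A|\le r$, then with probability at least $\exp(-Cdp^7)$ the solution of* (2) *satisfies*
$$|\omega_{p,p-1}(T)|\ge\operatorname{tow}(p).$$

*(b) If $p>d_0$, this ball contains an $A(0)$ such that all leading principal minors of $A(0)[u_1,\dots,u_p]$ have absolute value at least $\exp(-Cp^7)$, and yet*
$$|a_p(t)'u_p|\le e^{-\operatorname{tow}(p)}\qquad\text{for } T\le t\le\operatorname{tow}(p).$$

In this setting, theorem 1 bounds all weights on $[0,T]$ by $\operatorname{tow}(p+C')$, with $C'$ independent of $p$ and $d$. The height in (a) is therefore optimal up to an additive constant. The probability in (a) is small, but it is far larger than $1/\operatorname{tow}(p)$. For $d=p$ large, we obtain

$$\mathbf E\,|W(T)|\ge\operatorname{tow}(p-1).$$

With exact settling, the same initial conditions give $|w_i(T)|\le1+T$ for all $i$. The condition on the minors in (b) shows that the delay is not caused by an initial overlap of inverse tower size.

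Finally, we return to the algorithm. Put $t_n=\gamma_1+\dots+\gamma_n$.

**Corollary.** *Assume* [A 1], *and start* (1) *at the initial point of theorem 2, or at one for which the inequality of theorem 4(a) holds. For every $\epsilon>0$ there is a $\bar\gamma>0$, depending on $p$ and the other data, with the following property. If $\sup_n\gamma_n\le\bar\gamma$ and $t_n\to\infty$, then with probability at least $1-\epsilon$ some lateral weight exceeds $\operatorname{tow}(p)-1$ in absolute value. In the case of theorem 2, on the same event, $|a_p'u_p|\le1/2$ at all steps with $1\le t_n\le\operatorname{tow}(p)$.*

## 5 Remarks and Problems

Oja & Karhunen (1985) showed that the one-unit rule stays in a bounded set whenever the learning rates are small enough. Hornik and Kuan asked whether the hierarchical algorithms share this property, which would make truncation unnecessary. By the corollary, for fixed $k\ge2$ and the spectra of theorem 4, any such set must have radius at least $\operatorname{tow}(p)-1$, even for the standard initialization.

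Our results concern the worst case and do not conflict with fast convergence in simulations. The spectrum in theorem 4 has widely separated scales, and its constants are not explicit. We do not know whether tower growth can be typical, or whether it can arise from $W=O$ and small $A$ when $\Sigma$ is well conditioned.

The proofs use the fact that activity is carried over from one pattern to the next, as in (1). They do not cover algorithms which process each pattern afresh, such as those of Rubner & Tavan (1989) and Minden et al. (2018). It would be interesting to know how large their transients can be.

## Appendix: Mathematical Proofs

Multiplying $\Sigma$ by a positive constant only rescales time. After the proof of theorem 1 we therefore drop the normalization and require only $\lambda_1\le3$.

**Proof of theorem 1.** By (4),

$$\tfrac12\tfrac{d}{dt}|a_i|^2\le|a_i|\sqrt{\rho_i}-\rho_i|a_i|^2\le\tfrac14 .$$

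For $l<k$, the signal $(1-z)Y_l$ is $z(1-z^k)$ times a polynomial of degree at most $k-2$. None of its exponents is divisible by $k$, so $\langle X,Y_l\rangle=\langle X,zY_l\rangle$ for all $X$. For $i\le k$ it follows that

$$\tfrac12\tfrac d{dt}|w_i|^2=-\langle Y_i,Y_i-Ha_i\rangle\le\tfrac14\langle Ha_i,Ha_i\rangle\le\tfrac14|a_i|^2 .$$

This proves (a).

In (b) we thus have, on $[0,b]$, that $|a_i|\le b^2$ for all $i$ and $|w_i|\le b^2$ for $i\le k$. By (3),

$$s_1+\dots+s_k\le\sqrt k(1+b^2)^k\le b^{4k}=:B_k .$$

Suppose that $s_1+\dots+s_{i-1}\le B$ on $[0,b]$, where $B\ge B_k$. Then $s_i\le B(1+|w_i|)$ and $|\dot w_i|\le Bs_i$. Hence $1+|w_i|\le Be^{B^3}$ and $s_1+\dots+s_i\le e^{2B^3}$. The numbers $B_i=\exp(2B_{i-1}^3)$ satisfy $8B_i^3\le\exp(8B_{i-1}^3)$, which proves (b). As $b$ is arbitrary, solutions exist for all $t\geq 0$. ∎

**The cascade.** Let $k\ge2$, $c=1/(8k)$ and $\eta=c/100$. It is convenient to regard the input as a unit number 0, with

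$$s_0=\sqrt{3k},\qquad L_{i0}=|a_i| .$$

Then $\|Ha_i\|\le s_0L_{i0}$. By (4), $|L_{il}|$ increases at rate at most $s_is_l$ for all $0\le l<i$.

Fix a vector $u\ne0$ and put $Z_j=\zeta^{j-q}Zu/\|Zu\|$ for $j\ge q$. By (6), $\langle Z_i,Z_j\rangle\ge2c$ if $|i-j|\le2$. Call a signal *$j$-aligned* if it has the form $X=\kappa(V+E)$, where $\kappa>0$, $V$ is a convex combination of $Z_j,Z_{j+1},Z_{j+2}$, and $\|E\|\le6\eta$. Since $2c-12\eta-36\eta^2>c(1+6\eta)^2$ and $\sqrt{2c}-6\eta>c$, any two $j$-aligned signals satisfy

$$\langle X,\tilde X\rangle\ge c\|X\|\|\tilde X\|,\qquad \|X\|\ge c\kappa.\tag{7}$$

The first $q$ units serve as a *seed*. In the next two lemmas we assume that, on an interval $[t_0,t_1]$,

$$\|Y_q/s_q-Z_q\|\le\eta,\qquad s_0+\dots+s_{q-1}\le\eta s_q.\tag{8}$$

In particular, $s_q\ge100/c$. Let $M\ge\operatorname{tow}(q+1)$, so that $M\ge7/\eta$ and $M\ge12/c^2$. For $i>q$ put

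$$M_i=M(i-q)^2,\qquad\delta_i=M_i^{-2},\qquad \ell_i=L_{i,i-1}.$$

We say that unit $i$ is *led by $j$* if

- $L_{ij}>0$,
- $|L_{il}|\le L_{ij}$ for $0\le l<i$, and
- $L_{il}\ge0$ for $j\le l<i$.

It is *active* if it is led by $i-1$ and $\ell_i\ge M_i$.

**Lemma 1.** *Assume* (8), *and let $t'\in[t_0,t_1]$.*

*(a) Let $i>q$. If at time $t'$ the units $q+1,\dots,i-1$ are active and unit $i$ is led by $i-1$, this remains so until $t_1$. On $[t',t_1]$ we have $s_0+\dots+s_{i-2}\le\eta s_{i-1}$ and*

$$\Big\|\frac{Y_i}{s_i}-Z_i\Big\|\le4\eta,\qquad\Big|\frac{s_i}{\ell_is_{i-1}}-1\Big|\le\eta,\qquad\frac c2s_{i-1}^2\le\frac{\dot\ell_i}{\ell_i}\le2s_{i-1}^2.\tag{9}$$

*(b) Suppose that the units $q+1,\dots,p$ are active at $t'=t_1-2\Delta$ and that $s_q\ge4/(c\Delta)$ on $[t',t_1]$. Then $\ell_p(t_1)\ge\operatorname{tow}(p)$ and $\int_{t'}^{t_1}\rho_p\,dt\ge4\operatorname{tow}(p)$.*

*Proof.* (a) Put $\pi_j=(s_0+\dots+s_{j-1})/s_j$, so that $\pi_q\le\eta$. We use induction on $i$, adding the assertion that $\pi_j\le2/M_j\le\eta$ for active $j$.

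While unit $i$ is led by $i-1$, (3) gives

$$\|Y_i-\ell_i\zeta Y_{i-1}\|\le\pi_{i-1}\ell_is_{i-1}.$$

This yields the second inequality in (9), and also $\|Y_i/s_i-\zeta Y_{i-1}/s_{i-1}\|\le2\pi_{i-1}$. Summing these errors gives

$$\|Y_i/s_i-Z_i\|\le3\eta+\sum_{j>q}4/M_j\le4\eta .$$

Thus $Y_i$ and $Y_{i-1}$ are $(i-1)$-aligned, and $cs_is_{i-1}\le\dot\ell_i\le s_is_{i-1}$. The third inequality follows.

Every other $|L_{il}|$ increases at rate at most $\eta s_is_{i-1}<\dot\ell_i$. So unit $i$ stays led by $i-1$, and $\ell_i$ increases. If unit $i$ is active, then $\pi_i\le(1+\eta)/((1-\eta)M_i)\le2/M_i$.

(b) By (9), $s_{i-1}\ge2^{i-q-1}s_q$, and $s_i\ge\ell_i$, for $i>q$. Initially $\ell_{q+1}\ge\operatorname{tow}(q+1)$. Once $\ell_{i-1}\ge\operatorname{tow}(i-1)$, a further time $2^{q-i}\Delta$ increases $\log\ell_i$ by at least

$$\tfrac c2\,2^{q-i}\Delta\cdot2^{i-q-1}\tfrac4{c\Delta}\cdot\operatorname{tow}(i-1)=\operatorname{tow}(i-1).$$

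These times sum to less than $\Delta$. On $[t_1-\Delta,t_1]$ we therefore have $\ell_p\ge\operatorname{tow}(p)$. By (7), $\rho_p\ge cs_p^2\ge cs_q\operatorname{tow}(p)$ there. ∎

**Proof of theorem 2.** Take $u=u_1$, $M=\operatorname{tow}(q+1)$, and write $\varphi=\sum_{l=2}^{q-1}\varphi_lz^l$. The nonzero entries of $W(0)$ are among

$$\omega_{21}=K,\qquad\omega_{l,l-1}=1\ \ (2<l<q),\qquad\omega_{ql}=N\varphi_l/K\ \ (1<l<q),\qquad\omega_{i,i-1}=-M_i\ \ (i>q).$$

All estimates below are uniform in $\Sigma$ and $p$. At time 0 we have $Y_l=Kz^{l-1}Hu_1+O(1)$ for $1<l<q$. Hence

$$Y_q/N=Zu_1+O(1/K)+O(1/N).$$

Fix $K$ large. On $[0,1]$, the signals $Y_1,\dots,Y_{q-1}$ and their derivatives are bounded independently of $N$, and $|a_q|\le2$. So $w_q/N$ obeys a linear equation with bounded coefficients and bounded forcing. On $[0,2\Delta]$, the signal $Y_q/N$ therefore changes by $O(\Delta+1/N)$.

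Choose $\Delta\le1/2$ small and then $N$ large. Then (8) holds on $[0,2\Delta]$ with $s_q\ge4/(c\Delta)$. All units $i>q$ are active at time 0, so lemma 1(b) gives the first assertion.

By (3) and (4), each $a_i$ remains in the span of $u_1,\dots,u_i$. Consequently

$$\tfrac d{dt}(a_p'u_p)=(\lambda_p-\rho_p)\,a_p'u_p.\tag{10}$$

For $t\ge1$ this gives $|a_p(t)'u_p|\le\exp(t-4\operatorname{tow}(p))$. ∎

**Starting the cascade from small weights.** For theorem 4, the later units must become active by themselves. They will do so one at a time.

Put $\tau_q=t_0$, and let $\tau_l$ be the first time after $\tau_{l-1}$ at which $\ell_l=M_l$. Call unit $l>q$ *timed* if it is led by $q$ at time $t_0$ and

$$\delta_l/2\le\ell_l(\tau_{l-1})\le\delta_l .$$

**Lemma 2.** *Assume* (8) *with $t_1>t_0+\log M$. Let the units $q+1,\dots,i-1$ be timed, and let unit $i$ be led by $q$ at time $t_0$.*

*(a) The function $\max_{0\le l<i}|L_{il}|$ is nondecreasing on $[t_0,\tau_{i-1}]$, and unit $i$ is led by $i-1$ at time $\tau_{i-1}$.*

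*(b) If unit $i$ is also timed, then $\tau_i\le t_0+\log M$, unit $i$ is active on $[\tau_i,t_1]$, and*
$$\int_{t_0}^{\tau_i}(s_0^2+\dots+s_i^2)\,dt\le Ci^6,$$
*where $C$ depends only on $k$ and $M$.*

*Proof.* We use induction on $i$, adding the following assertion for timed units $l$:

$$Y_l\text{ is $j$-aligned and }s_l\le2M_{j+1}\delta_ls_j\quad\text{on }[\tau_j,\tau_{j+1}],\qquad q\le j\le l-2.\tag{11}$$

(a) Let $q\le j\le i-2$, and suppose that unit $i$ is led by $j$ at time $\tau_j$. We show that it is led by $j+1$ at time $\tau_{j+1}$.

On $[\tau_j,\tau_{j+1}]$, lemma 1(a) applies to unit $j+1$, and $\ell_{j+1}$ increases from at most 1 to $M_{j+1}$. Together with (11), it gives

$$\sum_{l<i,\ l\ne j,j+1}s_l\le\Big(\eta+\sum_{l>q}2/M_l\Big)s_j\le2\eta s_j.\tag{12}$$

Write $x=L_{ij}$ and $y=L_{i,j+1}$, and consider the conditions

$$x>0,\qquad y\ge0,\qquad|L_{il}|\le x\quad(l\ne j+1).$$

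They hold at time $\tau_j$. While they hold, (3), (9) and (12) give

$$Y_i=(xs_j+ys_{j+1})(V+E),$$

where $V$ is a convex combination of $Z_{j+1}$ and $Z_{j+2}$ and $\|E\|\le6\eta$. Thus $Y_j,\dots,Y_i$ are all $j$-aligned, and $\dot L_{il}\ge cs_is_l>0$ for $j\le l<i$. In particular $\dot x\ge cs_is_j$, whereas $|L_{il}|$ increases at rate at most $2\eta s_is_j$ for $l\ne j,j+1$. So the conditions persist, and $\max_l|L_{il}|=\max(x,y)$ increases.

It remains to show that $y$ overtakes $x$. Whenever $\ell_{j+1}\ge4/c$ and $y\le x$, (7) and (9) give

$$\frac d{dt}\frac yx\ge\frac{s_is_j}x\Big(\frac c2\ell_{j+1}-\frac yx\Big)\ge\frac{c^2}4\ell_{j+1}s_j^2\ge\frac{c^2}8\dot\ell_{j+1}.$$

As $M_{j+1}\ge4/c+8/c^2$, we have $y\ge x$ at time $\tau_{j+1}$. Induction on $j$ proves (a).

(b) By (a), all $|L_{il}|$ are at most $\delta_i$ up to time $\tau_{i-1}$. With (9) and (12), this proves (11) for $l=i$.

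After $\tau_{i-1}$, lemma 1(a) applies to unit $i$. For $\tau_{i-1}\le t\le\min(\tau_i,t_1)$ it gives

$$\int_{\tau_{i-1}}^{t}s_{i-1}^2\le\frac2c\log(2M_i^3).\tag{13}$$

Here $s_{i-1}\ge2^{i-q-1}\cdot100/c$. The total time spent is therefore at most

$$\frac{2c}{10^4}\sum_{n\ge1}4^{1-n}\log(2M^3n^6)\le\log M .$$

Finally, $s_0+\dots+s_i\le2M_{j+1}s_j$ on $[\tau_j,\tau_{j+1}]$. By (13), the integral in (b) is at most $\sum_{q<l\le i}(8/c)M_l^2\log(2M_l^3)\le Ci^6$. ∎

**Adding a faster time scale.** We next show how a new, much larger eigenvalue of $\Sigma$ lets us append one trajectory to another. The method is the usual fixed point construction of unstable fibers; cf. Fenichel (1979).

Let $\Lambda$ be a positive diagonal matrix, whose order may be smaller than the number of units. Let $D$ be diagonal with entries in $[0,1]$. The *fast system* is

$$\dot F=QF\Lambda-D^2\operatorname{diag}(R)F,\qquad\dot W=-\operatorname{subdiag}(R)D^2,\tag{14}$$

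where $R$ is formed from $F$, $W$ and $\Lambda$ as in (2). For $D=I$, this is (2) with $\Sigma=\Lambda$. For invertible $D$, the pair $(DF,DWD^{-1})$ solves the system with $D=I$, and this substitution multiplies the signal of unit $l$ by $D_{ll}$. A solution *issues from* $W_0$ if $(F,W)\to(O,W_0)$ as $t\to-\infty$.

**Lemma 3.** *Let $\theta$ be one fifth of the smallest eigenvalue of $\Lambda$.*

*(a) For $W_0$ in a bounded set and $F_0$ small enough,* (14) *has a solution with $F(0)=F_0$ and*
$$|F(t)|\le C|F_0|e^{\theta t},\qquad|W(t)-W_0|\le C|F_0|^2e^{2\theta t}\qquad(t\le0).$$
*It depends continuously on $(W_0,D)$, uniformly in $t\le0$. Every solution issuing from $W_0$ is of this form after a time shift.*

*(b) Let $(\bar B,\bar W)$ solve* (2) *on $[0,\bar T]$, $\bar T>0$, with covariance matrix $\bar\Sigma$. Let $(F,W)$ solve* (14) *with $D=I$ and issue from $\bar W(\bar T)$, and fix $t_1$. For small $\epsilon>0$, the ODE* (2) *with $\Sigma=\operatorname{diag}(\Lambda,\epsilon\bar\Sigma)$ has a solution $([F_\epsilon,B_\epsilon],W_\epsilon)$ on an interval $[-T_\epsilon,t_1]$ with*
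$$(B_\epsilon,W_\epsilon)(-T_\epsilon)=(\bar B,\bar W)(0).$$
*As $\epsilon\to0$, we have $T_\epsilon\to\infty$, $F_\epsilon(-T_\epsilon)\to O$ and $W_\epsilon(t_1)\to W(t_1)$, and the signals approach those of $(F,W)$ uniformly on $[-T_\epsilon,t_1]$.*

*Proof.* We begin with the construction for (b). After a time shift, we may assume that $t_1\ge0$ and that $F_0=F(0)$ is as small as needed. Put $T_\epsilon=\bar T/\epsilon$.

Take a continuous path $G$ on $[-T_\epsilon,0]$ in the ball $\sup_te^{-\theta t}|G(t)|\le C_0|F_0|$. Insert it for the fast forward weights, and solve the equations for $(B,W)$ forward from $(\bar B,\bar W)(0)$. Their right-hand side is $\epsilon$ times the vector field for $\bar\Sigma$, plus terms quadratic in $G$. For small $\epsilon$ and $F_0$, Gronwall's inequality gives

$$|(B,W)(t)-(\bar B,\bar W)(\bar T+\epsilon t)|\le C|F_0|^2e^{2\theta t}.\tag{15}$$

It also shows that $(B,W)$ and $R$ depend on $G$ with Lipschitz constant $O(|F_0|)$.

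With these $W$ and $R$, solve the linear equation $\dot X=QX\Lambda-\operatorname{diag}(R)X$ backward from $X(0)=F_0$. For each column of $X$, the coefficient matrix is bounded and triangular, with diagonal entries at least $5\theta/2$. The backward propagator over a time $s$ therefore has norm at most $C_0e^{-2\theta s}$. Here $C_0$ depends on the trajectory only through a bound for $\bar W$, and we use this $C_0$ to define the ball. It follows that $G\mapsto X$ maps the ball into itself and is a contraction for small $F_0$, uniformly in $\epsilon$. Its fixed point solves (2).

The same argument works for $\epsilon=0$ on $(-\infty,0]$, with $W(-\infty)=W_0$ and any $D$. The contraction depends continuously on $(W_0,D)$, and so does its fixed point. Any solution issuing from $W_0$ obeys the same propagator bound at very negative times. After a time shift it lies in the ball, and so it is the fixed point. This proves (a).

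In (b), the fixed points are bounded and equicontinuous. By (15), each of their locally uniform limits as $\epsilon\to0$ is the fixed point for $\epsilon=0$, which is $(F,W)$. Convergence extends to $[0,t_1]$ by continuous dependence. For $t\le0$ all signals are $O(e^{\theta t}+\sqrt\epsilon)$, so they converge uniformly. ∎

**Proof of theorem 3.** Let $\mathcal R$ be the set of matrices attained at positive times. It contains $O$.

Take $\Lambda=1$ and $D=I$. For a small vector $f$, let $\Phi(W_0,f)$ be the value $W(0)$ given by lemma 3(a) with $F_0=f$. By lemma 3(b), $\Phi(W_0,f)\in\overline{\mathcal R}$ if $W_0\in\mathcal R$. By continuity, the same holds if $W_0\in\overline{\mathcal R}$.

Let $P=P(W_0)$ and $Q=Q(W_0)$. The bounds in lemma 3 give $F(t)=e^{Qt}f+O(|f|^3e^{\theta t})$. Hence

$$\Phi(W_0,f)=W_0-\operatorname{subdiag}\mathcal L(ff')+O(|f|^4),$$

where

$$\mathcal L(X)=\sum_{n\ge0}P^nQ\Big(\int_{-\infty}^0e^{Qt}Xe^{Q't}dt\Big)Q'P'^n .$$

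The map $\mathcal L$ is invertible on symmetric matrices, with

$$\mathcal L^{-1}(R)=QU+UQ',\qquad U=Q^{-1}(R-PRP')Q'^{-1}.$$

Let $E=\operatorname{diag}(K,K^2,\dots,K^p)$. As $K\to\infty$, we have $E^{-1}W_0E\to O$, and so $E^{-1}\mathcal L^{-1}(E^2)E^{-1}\to2I$. Thus $\mathcal L(X_0)$ is diagonal for some positive definite $X_0$.

Suppose now that a subdiagonal $W_*$ lies outside $\overline{\mathcal R}$. Let $W_0$ be a nearest point of $\overline{\mathcal R}$, and put $G=W_*-W_0$. The linear functional $X\mapsto\operatorname{tr}(G'\mathcal L(X))$ is nonzero and vanishes at $X_0$. It is therefore negative at some positive definite matrix, and hence at some $ff'$. For a small multiple of this $f$, the point $\Phi(W_0,f)$ is closer to $W_*$ than $W_0$ is. This is a contradiction. ∎

**Construction of the seed.** Lemma 2 requires (8) for a time $\log M$. But $M$ must be so large that the later units remain in their linear regime while the seed forms. To avoid a circular choice, we first construct an ideal seed which satisfies (8) at all sufficiently large times.

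Let $N=3/\eta$, let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and let $\Lambda=\operatorname{diag}(\lambda,1)$. Suppose that only the signals $Y_1^*$ and $Y_q^*$ of the seed are nonzero. An infinitesimally small additional unit, with weights $\xi=(a,L_1,L_q)$, then obeys the linear system $\dot\xi=J(t)\xi$ given by

$$\dot a=\Lambda Y[k],\qquad\dot L_l=\langle Y,Y_l^*\rangle\ \ (l=1,q),\qquad Y=Ha+\zeta(L_1Y_1^*+L_qY_q^*).\tag{16}$$

**Lemma 4.** *There are $\lambda\in(2,3)$ and signals $Y_l^*(t)$, $t\in\mathbb R$, with $Y_l^*=0$ for $1<l<q$, which have the following properties.*

*(a) As $t\to-\infty$, all $Y_l^*$ tend to zero. As $t\to\infty$, $Y_1^*\to He_2$ and $Y_q^*\to NZe_2$. All these limits are approached exponentially fast.*

*(b) For all $t_1$ and $\epsilon>0$ there are $T_0>1/\epsilon$, a matrix $\Sigma_0=\operatorname{diag}(\lambda,1,\dots)$ whose remaining eigenvalues are distinct and lie in $(0,\epsilon)$, and a solution of* (2) *with $q$ units and covariance matrix $\Sigma_0$, such that*
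$$W(-T_0)=O,\qquad|A(-T_0)|<r/2,\qquad\|Y_l-Y_l^*\|<\epsilon\ \text{ on }[-T_0,t_1]\quad(l\le q).$$

*(c) Let $\xi^*$ be the solution of* (16) *with $e^{-\lambda t}\xi^*(t)\to(e_1,0,0)$ as $t\to-\infty$. Then $L_q^*(t)>0$ for large $t$, and $\xi^*/L_q^*\to(0,0,1)$ as $t\to\infty$.*

*Proof.* We construct a solution of (14) with $q$ units and $D=\operatorname{diag}(1,0,\dots,0,1)$, and let $Y_1^*$ and $Y_q^*$ be its first and last signals. The weights leaving the units $2,\dots,q-1$ are constant. We set $\omega_{l,l-1}=1$ for $3\le l\le q$, and the others among them to zero. Unit 1 has $a_1=\alpha e_2$, where $\alpha=(1+e^{-2t})^{-1/2}$ solves $\dot\alpha=\alpha-\alpha^3$. Below, $\theta$ denotes a small positive constant.

*The units $1<l<q$.* Put $a_l=f_le_2$ and $\omega_{l1}=v_l$. The signal of unit $l$ is $y_le_2$, where

$$y_l=(f_l+\alpha v_lz)H+zy_{l-1},\qquad\dot f_l=y_l[k],\qquad\dot v_l=-\alpha y_l[k].\tag{17}$$

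The term $zy_{l-1}$ is absent for $l=2$. This is a linear system for $x=(f_l,v_l)_{1<l<q}$.

For $\alpha=1$, it has an equilibrium $x_\infty$ with $zy_{q-1}=NZ$. To see this, let $\psi$ be a polynomial of degree at most $l-1$ with $(\psi H)[k]=0$. Write $\psi=f_l+zv_l+z\tilde\psi$, choosing $v_l$ so that $(\tilde\psi H)[k]=0$. Then $\tilde\psi$ has degree at most $l-2$, and it vanishes if $l=2$. Start with $l=q-1$ and $\psi=N\varphi/z$, which is admissible because $Z[k+1]=0$, and descend to $l=2$.

For $\alpha=1$, the matrix $J_0$ of (17) is block triangular with diagonal blocks $\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$. It is therefore nilpotent. The actual matrix is $J_0+E(t)$ with $E(t)=O(e^{-2t})$ as $t\to\infty$. Hence the equation

$$x(t)=x_\infty-\int_t^\infty e^{J_0(t-s)}E(s)x(s)\,ds$$

can be solved by contraction for large $t$. It gives a solution of (17) which tends to $x_\infty$ exponentially fast.

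As $t\to-\infty$, system (17) approaches, exponentially fast, a system in which the $v_l$ are constant and the $f_l$ obey a linear equation with unipotent matrix. The backward flow of that system is bounded. So our solution is bounded, the $v_l$ converge, and the $f_l$ tend to zero exponentially fast.

*Unit $q$.* Put $a_q=\sigma e_1+fe_2$ and $\omega_{q1}=v$. Then

$$Y_q^*=\sigma He_1+\big((f+\alpha vz)H+zy_{q-1}\big)e_2 .$$

Write $g=y_{q-1}[k-1]$ and $b=f+\alpha v+g$. The equations are

$$\dot\sigma=(\lambda-\rho)\sigma,\qquad\dot f=b-\rho f,\qquad\dot v=-\alpha b,$$

where

$$\rho=b^2+m,\qquad m=\lambda\sigma^2+\sum_{n\ge2}y_{q-1}[kn-1]^2 .$$

Prescribe $f=v=0$ and a small value $\sigma=\sigma_0$ at a very negative time $t_-$. Backward in time, $f$ and $\sigma$ contract, up to exponentially small forcing, as long as $\rho\le1/2$. So this bound persists, $f$ and $\sigma$ decay exponentially, and $v$ converges. The whole solution thus issues from some matrix.

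Forward in time, the sum in $m$ tends to $\rho_\infty=N^2\langle Z,Z\rangle>3$. Hence $\sigma$ decays exponentially. So do $1-\alpha$, $\dot\alpha$, $\dot m/\rho$ and $\dot g$, and also $g$, because $Z[k]=0$. We have

$$\dot b=-\rho f+(1-\alpha^2)b+\dot\alpha v+\dot g .$$

For large $t$, the function $V=\log\rho+v^2$ is positive and satisfies

$$\dot V=-2b(b-g)+O(e^{-\theta t})(1+|v|)\le-b^2+O(e^{-\theta t})(1+V).$$

Thus $V$ is bounded and $\int^\infty b^2\,dt<\infty$. All variables and their derivatives are then bounded, so $b\to0$ and $\dot b\to0$. It follows that $f\to0$ and $v\to0$. The limiting Jacobian for $(f,v)$ has trace $-\rho_\infty$ and determinant $\rho_\infty$, so the convergence is exponential. This proves (a).

*Proof of (c).* As $t\to\infty$, $J(t)$ converges exponentially fast. Since $Z[k-1]=Z[k]=0$, the limiting system is

$$\dot a=\Lambda(a-L_1e_2),\qquad\dot L_1=a'e_2-L_1,\qquad\dot L_q=\mu L_q,$$

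where $\mu=N^2\langle\zeta Z,Z\rangle>6$. Its eigenvalues are $\lambda,0,0,\mu$. The eigenvalue $\mu$ is simple and dominant, and the perturbation is integrable. By variation of constants, $e^{-\mu t}\xi^*(t)\to(0,0,\Gamma)$ for some $\Gamma$. We must arrange that $\Gamma>0$.

Consider first $\sigma_0=0$. The coordinate $a'e_1$ then decouples, and $\xi^*=(e^{\lambda t}e_1,0,0)$. Neither the system for the other three coordinates nor the function $\rho=\rho^0$ depends on $\lambda$. Let $\psi(t)$ be the limit of $e^{-\mu s}L_q(s)$ as $s\to\infty$, for the solution which equals $(0,0,1)$ at time $t$. Then $e^{\mu t}\psi(t)\to1$ as $t\to\infty$, and $\psi(t)=O(e^{-t})$ as $t\to-\infty$.

Now let $\sigma_0$ be small. By the exponential stability established above, $Y_q^*$ changes by

$$\sigma_0\exp\Big(\int_{t_-}^t(\lambda-\rho^0)\Big)He_1+O(\sigma_0^2e^{-\theta|t|}).$$

The unperturbed propagator from $s$ to $t\ge s$ is $O(h(t)/h(s))$, where $h(t)=e^{\lambda t}$ for $t\le0$ and $h(t)=e^{\mu t}$ for $t\ge0$. To first order, the only new term acting on $\xi^*$ is $\lambda\sigma\,a'e_1$ in the equation for $L_q$. Variation of constants therefore gives

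$$\Gamma=\sigma_0\lambda e^{-\lambda t_-}\int_{-\infty}^\infty e^{2\lambda t}\,\psi(t)\exp\Big(-\int_{t_-}^t\rho^0\Big)dt+O(\sigma_0^2).$$

The integral converges absolutely for $2<\lambda<3$. It is the two-sided Laplace transform of a nonzero continuous function which does not depend on $\lambda$. It is therefore nonzero for some $\lambda\in(2,3)$. Fix such a $\lambda$, and then a small $\sigma_0$ of the appropriate sign.

*Proof of (b).* Replace the zeros on the diagonal of $D$ by a small $\kappa>0$. By lemma 3(a) and continuous dependence, the solution changes arbitrarily little on $(-\infty,t_1]$. Passing to $(DF,DWD^{-1})$ multiplies the signals of the units $2,\dots,q-1$ by $\kappa$. This gives a solution for $D=I$ whose signals are uniformly close to the $Y_l^*$.

By theorem 3, applied with $q$ units and radius $r/2$, and by lemma 3(a), a further small change makes this solution issue from a matrix in $\mathcal R$. Lemma 3(b) completes the proof. ∎

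**Proof of theorem 4.** Take $u=e_2$ in the definition of the $Z_j$. By lemma 4, we can fix $t_0\ge0$ such that the ideal seed satisfies (8) on $[t_0,\infty)$ with $\eta/2$ in place of $\eta$, and such that

$$\max(|a^*|,|L_1^*|)\le L_q^*/4\quad\text{at time }t_0 .$$

Rescale $\xi^*$ so that $L_q^*(t_0)=1$, and let $Y^*$ be its signal in (16). Vectors, signals and $J$ are padded with zeros where necessary.

*Step 1: the later units before time $t_0$.* Suppose that the seed signals are within $\epsilon$ of the $Y_l^*$ on $[-T_0,t_0]$, where $T_0>1/\epsilon$, and that $\Sigma=\operatorname{diag}(\lambda,1,\dots)$ has all its remaining eigenvalues below $\epsilon$. Consider a unit $i>q$ which starts at time $-T_0$ with $w_i=0$. Suppose that

$$|a_i-(a_i'e_1)e_1|<a_i'e_1\ \text{ at time }-T_0,\qquad\sum_{q<l\le i}s_l^2\le\epsilon\ \text{ on }[-T_0,t_0].\tag{18}$$

Put $\xi_i=(a_i,L_{i1},\dots,L_{i,i-1})$ and $\beta_i=L_{iq}(t_0)$. We claim that $\beta_i>0$ for small $\epsilon$, and that

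$$\sup_{-T_0\le t\le t_0}e^{-t}\big(|\xi_i/\beta_i-\xi^*|+\|Y_i/\beta_i-Y^*\|\big)\to0\quad\text{as }\epsilon\to0,\tag{19}$$

uniformly in $i$, $d$ and all other choices.

Indeed, by (3), (4) and the Cauchy–Schwarz inequality, $\dot\xi_i=(J+E)\xi_i$, where $E$ has operator norm $O(\sqrt\epsilon)$. Let $\nu\le1/8$, and let $t_*$ be such that $J+E$ is within $\nu$ of $\operatorname{diag}(\lambda,1,0,\dots,0)$ for $t\le t_*$. Write $x=a_i'e_1$, and let $\chi x$ be the length of the remaining part of $\xi_i$. Initially $\chi<1$. As long as $\chi\le1$ and $t\le t_*$, we have

$$\dot\chi\le-\chi+4\nu,\qquad\dot x\ge\tfrac32x .$$

So $\chi\le1$ persists, and $\chi(t_*)\le4\nu+e^{-(T_0+t_*)}$.

The propagator of $J$ from $t_*$ to $t\le t_0$ is $O(e^{\lambda(t-t_*)})$, uniformly in $t_*$. Letting first $\epsilon\to0$ and then $t_*\to-\infty$ therefore shows that $\beta_i>0$ and that $\xi_i/\beta_i\to\xi^*$ locally uniformly. The inequalities $\chi\le1$ and $\dot x\ge\frac32x$ hold up to a fixed time, and they control the weighted supremum at very negative times. This proves (19).

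If (19) holds for the units $l$ and $i$, where $q<l<i$, then

$$\frac{L_{il}(t_0)}{\beta_i\beta_l}\to\int_{-\infty}^{t_0}\langle Y^*,Y^*\rangle\,dt>0 .$$

We can thus fix $\epsilon>0$ and $C_1$ such that the following holds. Whenever the units $q+1,\dots,i$ start with zero lateral weights and satisfy (18),

$$\text{unit $i$ is led by $q$ at time }t_0,\qquad\max(|\xi_i|,s_i)\le C_1\beta_i\ \text{ on }[-T_0,t_0].\tag{20}$$

We also take $\epsilon$ so small that seed signals within $\epsilon$ of the $Y_l^*$ satisfy (8) at times $t\ge t_0$.

*Step 2: choice of the seed.* Fix $M\ge\operatorname{tow}(q+1)$ with

$$C_1^2\sum_{l>q}\delta_l^2\le\min(\epsilon/8,\ r^2/4),$$

and put $t_1=t_0+\log M+2$. Lemma 4(b) now supplies $T_0$, a matrix $\Sigma_0$ of some order $d_0$, and a seed. None of these depends on $p$ or $d$.

Adjoin to $\Sigma_0$ any smaller eigenvalues. The Lipschitz constants of the $q$-unit system do not depend on them or on $d$. Hence there is a fixed $r_0>0$ such that the inequalities of lemma 4(b) survive when each initial row of the seed is moved by at most $r_0$ in $\mathbb R^d$.

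*Step 3: choice of the later rows.* Fix any such seed. Suppose that the units $q+1,\dots,i-1$ satisfy (18) and are timed. By lemma 2(a), they have $\beta_l\le\delta_l$. By (20), their squared signal norms sum to at most $\epsilon/8$ on $[-T_0,t_0]$.

Start unit $i$ with $a_i=he_1$ and $w_i=0$. Let $h_1$ be the smallest $h>0$ for which the maximum of $s_i^2$ on $[-T_0,t_0]$ equals $\epsilon/2$. For $0<h\le h_1$, both (18) and (20) hold, and lemma 2(a) gives $\ell_i(\tau_{i-1})\ge\beta_i$. At $h=h_1$ we have $\beta_i\ge\sqrt{\epsilon/2}/C_1\ge2\delta_i$, while at $h=0$ the unit stays at zero. By continuity, some $h\in(0,h_1)$ gives

$$\ell_i(\tau_{i-1})=\tfrac34\delta_i .$$

For this $h$, (20) and lemma 2(a) show that $s_i^2\le\epsilon/8$ on $[-T_0,t_0]$ and that $|\xi_i|\le1$ on $[-T_0,\tau_{i-1}]$.

On the ball $|\xi_i|\le2$, the equations (4) for unit $i$ have Lipschitz constant $O(s_0^2+\dots+s_{i-1}^2)$. By lemma 2(b), its integral over $[-T_0,\tau_{i-1}]$ is $O(i^6)$. Initial perturbations are therefore amplified by a factor of at most $\exp(O(i^6))$. Comparison with the zero solution also gives $h\ge\exp(-O(i^6))$.

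Put $r_i=\exp(-C_2i^6)$, with $C_2$ a sufficiently large constant. Then every initial row within distance $r_i$ of $he_1$ satisfies (18) and gives $\delta_i/2\le\ell_i(\tau_{i-1})\le\delta_i$. For all such rows, unit $i$ is timed, and the induction continues.

*Step 4: conclusion.* Every initial matrix chosen in this way has norm at most $r$, by (20) and the choice of $M$. By lemma 2, all units $i>q$ are active at time $t_1-2$. Lemma 1(b) with $\Delta=1$ gives

$$\ell_p(t_1)\ge\operatorname{tow}(p),\qquad\int_{-T_0}^{t_1}\rho_p\,dt\ge4\operatorname{tow}(p).$$

Divide $\Sigma$ by $\lambda$, move the initial time to 0, and put $T=\lambda(T_0+t_1)$. The integral of $\rho_p$ is unchanged.

Set $r_i=r_0$ for $i\le q$. Given the earlier rows, row $i$ was free to range over a ball of radius $r_i$ in $\mathbb R^d$. The ball $|A|\le r$ is contained in a product of $p$ balls of radius $r$ in $\mathbb R^d$. By Fubini's theorem, the event in (a) has probability at least

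$$\prod_{i\le p}(r_i/r)^d\ge\exp(-Cdp^7).$$

For (b), note that the centers of all these balls lie in the span of $u_1,\dots,u_{d_0}$. Choose row $i$ as its center plus or minus $r_iu_i$. The ratio of the $i$-th to the $(i-1)$-th leading principal minor is affine in $a_i'u_i$ with slope one. So one of the two signs makes its absolute value at least $r_i$, which gives the bound on the minors.

As $p>d_0$, the first $p-1$ rows are orthogonal to $u_p$, and they remain so. Hence (10) holds, and $|a_p(t)'u_p|\le\exp(t-4\operatorname{tow}(p))$ for $t\ge T$. ∎

**Proof of the corollary.** It suffices to show that on any bounded time interval, $(A_n,W_n)-(A(t_n),W(t_n))$ tends to zero uniformly, in probability, as $\bar\gamma\to0$. This is the usual ODE approximation (cf. Kushner & Clark, 1978), and the argument is short here.

Stop the algorithm when it leaves a bounded neighborhood of the ODE path. A product of $p$ subdiagonal matrices vanishes. So $y_n$ depends only on the last $p$ inputs and weights, and the $n$-th increment is $O(\gamma_n)$. For $n>p$, replacing all weights in this increment by $(A_{n-p},W_{n-p})$ changes it by $O(\gamma_n\bar\gamma)$.

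Given $x_1,\dots,x_{n-p}$, the modified increment has conditional mean $\gamma_n$ times the right-hand side of (2) at $(A_{n-p},W_{n-p})$. Grouped by the residue of $n$ modulo $p$, the centered increments form $p$ martingale difference sequences. Each has total variance $O(\bar\gamma)$ on the interval. The inequalities of Doob and Gronwall complete the proof. ∎
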